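# Exponential Separations between Vehicle Routing Formulations under Branching and Cutting on Arc Flows

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare formulations of the capacitated vehicle routing problem (CVRP) by the size of the branch-and-bound trees they need. A tree may branch on arbitrary integer disjunctions on the arc flows. This also accounts for split cuts in these variables and for rounded capacity inequalities. We prove three unconditional separations, where exponential means $2^{n^{\Omega(1)}}$ for $n$ customers. First, on instances with two demand values and all customers at one location, the set partitioning bound equals the optimum, while the single-commodity flow formulation needs an exponential tree to certify a fraction $1/2+\varepsilon$ of it. Second, the $p'$-step formulation simulates the $p$-step formulation with polynomial overhead if and only if $p$ divides $p'$. Otherwise there are unit-demand instances with asymmetric costs that $p$-steps solve at the root, while $p'$-steps need an exponential tree. Third, there are asymmetric instances on which the set partitioning formulation needs an exponential tree, although fewer than $n$ subset-row inequalities close the gap at the root.

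## 1 Introduction

Exact algorithms for the capacitated vehicle routing problem (CVRP) have gone through three generations. Branch-and-cut algorithms strengthen an arc-based formulation with inequalities on the arc flows (Lysgaard et al. 2004). Robust branch-cut-and-price algorithms apply the same cuts and branching rules to a path-based formulation (Fukasawa et al. 2006). Current algorithms also add non-robust cuts, which are expressed in the route variables (Jepsen et al. 2008, Pecin et al. 2017).

The evidence that each generation improves on the previous one is mainly experimental. Theoretical comparisons concern LP bounds, see Letchford and Salazar-González (2015, 2019). A weak LP bound says little about the effort needed to solve an instance, because a few cuts or branches may repair it. It is therefore natural to ask whether better cuts and branching rules could make the choice of formulation irrelevant.

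Dollevoet, Munari and Spliet (2020), abbreviated DMS, place the $p$-step formulations between the arc-based and path-based extremes. They show that the LP bound cannot decrease when $p$ is multiplied by an integer, and that it can decrease under any other increase of $p$. They ask whether intermediate values of $p$ have computational advantages, and point out that experimental answers depend on the algorithm.

In this paper, we remove the dependence on the branching rule and the separation routines by bounding the size of every tree. We allow all integer disjunctions on the arc flows, with coefficients of any size, and obtain three results.

The first result separates the first two generations. We use instances with $n$ customers at a single location and two demand values, on which the set partitioning bound is exact. The single-commodity flow formulation attains half of the optimum at the root. To certify a fraction $1/2+\varepsilon$, it needs $2^{\Omega(n^{1/3}/\log^2 n)}$ leaves.

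The second result determines how the $p$-step formulations compare under branching and cutting. For each sufficiently large integer $H$ we construct an asymmetric unit-demand instance on which the $p$-step bound is exact whenever $p$ does not divide $H$. Whenever $p$ divides $H$, an exponential tree is needed to certify any constant fraction of the optimum. Thus divisibility is the only relation under which one step length can replace another. The 2-step formulation can be exponentially better than both the arc-based and the 3-step formulation.

The third result separates the last two generations. On certain asymmetric instances, robust branch-cut-and-price needs $2^{\Omega(n^{1/6}/\log^2 n)}$ leaves, even with elementary routes. Subset-row inequalities on triples of customers solve these instances at the root.

Our tools come from proof complexity, where such trees are called stabbing planes proofs (Beame et al. 2018). Building on Pudlák (1997), Gläser and Pfetsch (2024) convert trees into monotone real circuits. They obtain lower bounds for clique-coloring programs and random formulas. Cavalar et al. (2025) prove an exponential lower bound on monotone Boolean circuits for bipartite matching, using the approximation method of Razborov (1985). Andrades (2026) also works with a gap version of matching for Boolean circuits. Appendix A adapts the arguments of Gläser and Pfetsch and of Cavalar et al., and we claim no novelty for these methods. What is new is a single hard polytope and its embeddings into the routing relaxations.

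Bodur et al. (2017) show that cuts in an extended space can be stronger than cuts in the original space. Yamin et al. (2026) compare cuts in Dantzig-Wolfe and arc-flow reformulations. We are not aware of earlier exponential separations between the routing formulations considered here.

Section 2 defines the relaxations and the trees. Section 3 introduces the hard polytope. The three separations appear in Section 4, and Section 5 lists their limitations and some open questions. The longer proofs are in the appendices.

## 2 Formulations and trees

We recall the $p$-step relaxations in Section 2.1 and define trees in Section 2.2. Section 2.3 explains which cutting planes the trees account for. Logarithms have base 2.

### 2.1 The p-step relaxations

An instance has customers $1,\dots,n$ with positive integer demands $q_i$, a starting depot $0$, an ending depot $n+1$, and a capacity $Q$. The arc set $A$ contains all arcs between customers, from $0$ to a customer, and from a customer to $n+1$. Arc costs $c_{ij}$ are nonnegative. A route is an elementary path from $0$ to $n+1$ with demand at most $Q$. We write OPT for the least cost of a set of routes that visits each customer once. The number of routes is unrestricted.

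A $p$-step $r$ consists of an elementary path and a prior demand $d_r$. The path has exactly $p$ arcs, or starts at $0$ and has between $1$ and $p$ arcs. Writing $q(r)$ for the demand on the path, we require $0\le d_r\le Q-q(r)$. Let $R_i^+$, $R_i^-$ and $R_i^=$ be the sets of steps that start at, end at, and pass through customer $i$. The LP relaxation assigns weights $\lambda_r\ge0$ to finitely many steps such that, for every customer $i$,

$$\lambda(R_i^=)+\lambda(R_i^+)=1,\qquad \lambda(R_i^-)=\lambda(R_i^+),\tag{1}$$

$$\sum_{r\in R_i^+}(d_r+q_i)\lambda_r=\sum_{r\in R_i^-}(d_r+q(r))\lambda_r.\tag{2}$$

The arc flow $\theta_{ij}$ is the total weight of the steps using $(i,j)$. Let $P_p$ be the set of arc flows obtained in this way, and let $z_p=\min\{c\theta:\theta\in P_p\}$.

We use three facts from DMS.

- The polytope $P_1$ is the projection of the single-commodity flow relaxation (proof of their Proposition 11).
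- The polytope $P_{SP}=P_{n+1}$ is the projection of the set partitioning relaxation with elementary routes. We denote its bound by $z_{SP}$.
- If $p$ divides $p'$, then $P_{p'}\subseteq P_p$, because cutting steps into pieces preserves arc flows (proof of their Proposition 2).

### 2.2 Branch-and-bound trees

A *tree* $\mathcal T$ is a finite rooted binary tree in which each internal node carries a disjunction

$$\pi\theta\le\pi_0\quad\text{or}\quad \pi\theta\ge\pi_0+1,\qquad \pi\in\mathbb Z^A,\ \pi_0\in\mathbb Z.$$

The two children receive one inequality each. Given a relaxation $P$, the region of a leaf consists of the points of $P$ that satisfy all inequalities on its path from the root. The bound $z(P,\mathcal T)$ is the minimum cost over all leaf regions. It is the lower bound that an algorithm can report after building $\mathcal T$, whether or not it has finished.

The tree may be tailored to the instance, and we do not charge for finding it. Disjunctions on undirected edge flows are a special case.

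### 2.3 Cutting planes

Suppose that $\pi\theta\le\pi_0$, with $\pi$ integer, is valid on both sides of a disjunction at some node. We can branch on $\pi\theta\le\lfloor\pi_0\rfloor$ and apply that disjunction to the other child, which produces two empty leaves. Hence every rational split cut in the arc flows, including every Chvátal-Gomory cut, costs at most two leaves.

The single-commodity flow constraints imply that the flow into a customer set $S$ is at least $q(S)/Q$. Rounded capacity inequalities are therefore Chvátal-Gomory cuts for every $P_p$. By Helly's theorem, a leaf needs at most $|A|+1$ of them. Adding all of them to the relaxation in advance thus lowers our bounds on the number of leaves by a factor of at most $|A|+2$. This covers the two-index formulation.

Finally, our lower bounds only use points supported on an acyclic set of arcs. The degree equations define an integral polytope, so such points are convex combinations of solutions to the uncapacitated problem. All inequalities valid for that problem, such as subtour, comb and 2-cycle inequalities, may therefore be added at no cost.

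## 3 A hard polytope

Section 3.1 presents a polytope on which all small trees give weak bounds. Section 3.2 provides the tools to embed it in routing relaxations.

### 3.1 Matchings and covers

Let $[m]=\{1,\dots,m\}$. Define $K_m$ as the set of triples $(x,\alpha,\beta)$ in which $x$ is an $m\times m$ doubly stochastic matrix, $\alpha,\beta\in[0,1]^m$, and

$$x(I,J)\le\alpha(I)+m\,\beta(J)\qquad\forall I,J\subseteq[m].\tag{3}$$

Here $x(I,J)$, $\alpha(I)$ and $\beta(J)$ denote sums of entries. We write $\omega=(\alpha,\beta)$ and minimize $|\omega|=\sum_i\alpha_i+\sum_j\beta_j$.

An integer point is a perfect matching together with a vertex cover of it, so its cost is at least $m$. The fractional point with $x_{ij}=\beta_j=1/m$ and $\alpha=0$ has cost $1$. Trees for $K_m$ are defined as before, with integer disjunctions on $(x,\alpha,\beta)$. Let

$$\tau(m,k)=2^{(k^2/m)^{1/3}/\log^2m}.$$

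**Proposition 1.** *There is a constant $m_0$ such that, for $m\ge m_0$ and $m^{2/3}\le k\le m$, every tree with $z(K_m,\mathcal T)>k$ has at least $\tau(m,k)$ leaves.*

Appendix A contains the proof. We call a pair $(m,k)$ in this range *admissible*.

### 3.2 Embedding in routing relaxations

**Lemma 2.** *Let $\Phi$ be an affine map with integer coefficients and $\Phi(K_m)\subseteq P$. Suppose that $\Phi(x,\omega)$ has cost $c_0+c_1|\omega|$, with $c_1>0$. If $(m,k)$ is admissible and $z(P,\mathcal T)>c_0+c_1k$, then $\mathcal T$ has at least $\tau(m,k)$ leaves.*

*Proof.* Substituting $\theta=\Phi(x,\omega)$ turns $\mathcal T$ into a tree for $K_m$. Each new leaf region is mapped into the corresponding old one. Hence the new tree has a bound above $k$, and Proposition 1 applies. □

All our instances contain customers $a_i$, $b_i$ and $v_j$ for $i,j\in[m]$. On the *front arcs*, the map $\Phi$ is always

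$$\theta_{0a_i}=1,\quad \theta_{a_i,n+1}=\theta_{0b_i}=\alpha_i,\quad \theta_{a_ib_i}=1-\alpha_i,\quad \theta_{b_iv_j}=x_{ij}.\tag{4}$$

We call a prefix $(0,a_i,b_i,v_j)$ *loaded*, and a prefix $(0,b_i,v_j)$ *unloaded*.

**Lemma 3.** *For $(x,\alpha,\beta)\in K_m$, the flow (4) decomposes into routes $(0,a_i,n+1)$ and prefixes, such that the loaded prefixes ending at $v_j$ have total weight $y_j\le\min\{1,m\beta_j\}$.*

*Proof.* Consider a bipartite network with capacity $1-\alpha_i$ from the source to $i$, capacity $x_{ij}$ from $i$ to $j$, and capacity $m\beta_j$ from $j$ to the sink. By (3), the cut with left nodes $I$ and right nodes $J$ on the source side has capacity

$$\sum_{i\notin I}(1-\alpha_i)+|I|-x(I,J)+m\beta(J)\ \ge\ \sum_{i}(1-\alpha_i).$$

So some flow $(y_{ij})$ saturates all source arcs. Give weight $y_{ij}$ to $(0,a_i,b_i,v_j)$, weight $x_{ij}-y_{ij}$ to $(0,b_i,v_j)$, and weight $\alpha_i$ to $(0,a_i,n+1)$. □

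The next lemma expresses that the capacity is only enforced on average where two steps meet.

**Lemma 4.** *Consider weighted elementary paths from $0$ to $n+1$ that visit each customer with total weight one. Suppose that each path visits at most one $v_j$, and that:*

1. *Every path that avoids $v_1,\dots,v_m$ has demand at most $Q$.*
2. *On a path through $v_j$, the part ending at $v_j$ and the part starting at $v_j$ each have demand at most $Q$. The number of arcs of the latter is divisible by $p$.*
3. *For each $j$, the weighted mean demand of the paths through $v_j$ is at most $Q$.*

*Then the total arc flow lies in $P_p$.*

*Proof.* Cut each path into $p$-steps, starting from its end. This gives (1), and $v_j$ is always a cutting point. Use the true prior demands on paths avoiding all $v_j$, and on steps before $v_j$.

For a path $R$ through $v_j$, let $q^-(R)$ be the demand strictly before $v_j$, and let $q^+(R)$ be the remaining demand. By conditions 2 and 3, there is $\xi_j\in[0,1]$ such that $q^-$ and $\xi_j(Q-q^+)$ have the same weighted mean. Give the step of $R$ that starts at $v_j$ the prior demand $\xi_j(Q-q^+(R))$, and accumulate demands from there. All steps are feasible. Equation (2) holds at $v_j$ by the choice of $\xi_j$, and path by path elsewhere. □

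## 4 Tree sizes

We compare the two extreme formulations in Section 4.1 and all step lengths in Section 4.2. Section 4.3 concerns non-robust cuts.

### 4.1 Arc-based and path-based formulations

Place $n=4m$ customers at one location, at distance one from the depot. Half of them have demand $3m$, the others have demand $1$, and $Q=6m-1$.

**Proposition 5.** *On this instance, $z_{SP}=\mathrm{OPT}=n$. For fixed $\varepsilon\in(0,1/2)$ and sufficiently large $m$, every tree with $z(P_1,\mathcal T)>(1/2+\varepsilon)\mathrm{OPT}$ has at least $2^{(\varepsilon^2n)^{1/3}/\log^2n}$ leaves.*

*Proof.* Every route costs $2$ and visits at most one large customer, so $z_{SP}\ge4m$. All small customers fit in one vehicle together with a large one, so $\mathrm{OPT}=4m$.

Name the large customers $a_i$ and $a_j'$, and the small customers $b_i$ and $v_j$. Extend (4) by

$$\theta_{v_ja_j'}=1-\beta_j,\qquad \theta_{v_j,n+1}=\theta_{0a_j'}=\beta_j,\qquad\theta_{a_j',n+1}=1,$$

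and set all other flows to zero. The cost is $2m+2|\omega|$.

Extend the prefixes of Lemma 3 to paths along this flow, and add the routes $(0,a_j',n+1)$ with weights $\beta_j$. Since $y_j-\beta_j\le y_j(1-1/m)\le1-1/m$, the paths through $v_j$ have mean demand

$$2+3m\,y_j+3m(1-\beta_j)\le 6m-1.$$

Lemma 4 gives $\Phi(K_m)\subseteq P_1$. Now apply Lemma 2 with $k=2\varepsilon m$. □

The root bound is already at least $2\sum_iq_i/Q>\mathrm{OPT}/2$. Thus a smaller tree closes almost none of the gap. The path-based bound remains exact if routes may repeat customers, so it is attained with pseudo-polynomial pricing.

This particular instance is also solved by one capacity inequality with the exact bin packing number as its right-hand side. The next instances have unit demands, for which that number equals the rounded one.

### 4.2 Progression of tree sizes with p

**Proposition 6.** *For all integers $H\ge m\ge2$, there is an instance with $n=3m(H+1)$ unit-demand customers, asymmetric integer costs of $O(n\log n)$ bits, and $\mathrm{OPT}=m$, such that the following holds for every $p\ge1$.*

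1. *If $p$ does not divide $H$, then $z_p=m$.*
2. *If $p$ divides $H$, then $z_p\le1$. Moreover, for admissible $(m,k)$, every tree with $z(P_p,\mathcal T)>k$ has at least $\tau(m,k)$ leaves.*

The construction and proof are in Appendix B. A route through $v_j$ continues along a long or a short tail, and the lengths of the tails differ by $H$. If $p$ divides $H$, both kinds of route change steps at the same customers, and their loads are averaged. Otherwise they never change steps at the same customer, and (2) keeps their loads apart.

**Corollary 7.** *Fix positive integers $p$ and $p'$. If $p$ divides $p'$, then $z(P_{p'},\mathcal T)\ge z(P_p,\mathcal T)$ for every instance and every tree. Otherwise, there are arbitrarily large asymmetric unit-demand instances with $z_p=\mathrm{OPT}$, on which every tree with $z(P_{p'},\mathcal T)>\mathrm{OPT}/2$ has $2^{\Omega(n^{1/6}/\log^2n)}$ leaves.*

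*Proof.* The first statement follows from $P_{p'}\subseteq P_p$. For the second, apply Proposition 6 with $H=p'(1+pm)$ and $k=m/2$. Then $p'$ divides $H$, $p$ does not, and $n=\Theta(m^2)$. □

The factor $1/2$ is not essential. With $k=m^{3/4}$, an exponential tree is needed even to come within a factor $m^{1/4}$ of the optimum. When $H$ is an odd multiple of $3$, a 2-step LP with $O(n^3)$ variables attains the optimum, while both 1-steps and 3-steps need exponential trees.

### 4.3 Robust and non-robust cuts

For a set of three customers, the subset-row inequality of Jepsen et al. (2008) states that the routes visiting at least two of them have total weight at most one. It is valid because any two such routes share a customer.

**Proposition 8.** *For every $m\ge2$, there is an instance with $n=\Theta(m^2)$ customers, $Q=O(n)$, asymmetric integer costs of $O(n\log n)$ bits, and $\mathrm{OPT}=m$, such that:*

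1. *Adding fewer than $n$ subset-row inequalities to the set partitioning relaxation gives the bound $m$.*
2. *For admissible $(m,k)$, every tree with $z(P_{SP},\mathcal T)>k$ has at least $\tau(m,k)$ leaves.*

The proof is in Appendix C. The second statement carries over to every relaxation containing $P_{SP}$, including all $p$-step and ng-route relaxations.

## 5 Conclusion and future research

We have shown that branching and split cuts on the arc flows cannot compensate for the choice of formulation. The divisibility order that governs the $p$-step bounds also governs tree sizes, and the differences are exponential. The same polytope separates arc-based from path-based formulations, and robust branch-cut-and-price from the use of subset-row inequalities.

These are worst-case results. They do not cover branching or cutting on load variables, route enumeration, or arguments that discard solutions by symmetry. A cut whose validity requires a large tree is charged the size of that tree. We also do not show that an intermediate $p$ is faster than set partitioning. Its advantage in Proposition 6 is that a compact LP attains the same exact root bound.

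The costs in Propositions 6 and 8 are asymmetric and violate the triangle inequality. It would be interesting to obtain these separations for symmetric metric costs. We also leave open the optimal exponents, and the comparison of step lengths when cuts on the step variables are allowed.

## A Proof of Proposition 1

We first convert a tree into a circuit, and then show that the circuit must be large.

In a *monotone real circuit*, each gate applies a nondecreasing function $\mathbb R^2\to\mathbb R$ to two values, which are inputs or earlier gates. The last gate is the output, and the size is the number of gates. A nondecreasing function on a finite subset of $\mathbb R^2$ extends to all of $\mathbb R^2$. It therefore suffices to define gates on the values that occur.

We identify a bipartite graph on $m+m$ vertices with its $m\times m$ adjacency matrix. For a binary vector $\omega=(\alpha,\beta)$, let $G_\omega$ contain the edges $(i,j)$ with $\alpha_i=1$ or $\beta_j=1$. A circuit is *$k$-separating* if it outputs $1$ on every perfect matching and $0$ on every $G_\omega$ with $|\omega|\le k$.

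The next lemma follows the interpolation and binary search arguments of Gläser and Pfetsch (2024). We give the details because (3) has exponentially many inequalities.

**Lemma 9.** *Let $k\ge0$. If $\mathcal T$ has $T$ leaves and $z(K_m,\mathcal T)>k$, then there is a $k$-separating monotone real circuit of size $O(m^4)\,T^{\rho}$, where $\rho=\log(7m^2+1)$.*

*Proof.* Consider a node $\nu$, and write the inequalities on its path as $\pi_tx+\pi_t'\omega\le\delta_t$. Let $\Gamma_t$ be the set of values of $\pi_tx$ on perfect matchings. We construct a nondecreasing binary function $F_\nu(G,\gamma)$ of a graph $G$ and a vector $\gamma\in\prod_t\Gamma_t$, with two properties.

- **(a)** $F_\nu(x,\gamma)=1$ if $x$ is a perfect matching and $\gamma_t=\pi_tx$ for all $t$.
- **(b)** $F_\nu(G_\omega,\gamma)=0$ if $\omega$ is binary, $|\omega|\le k$, and $\gamma_t+\pi_t'\omega\le\delta_t$ for all $t$.

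At the root $\gamma$ is empty, so these properties give the required separation.

*Leaves.* Let $X$ be the set of doubly stochastic matrices, and let $\Omega=\{\omega\in[0,1]^{2m}:|\omega|\le k\}$. No point of $X\times\Omega$ satisfies both (3) and the path inequalities. By Helly's theorem, $m^2+2m+1$ of these inequalities already exclude every point. By Farkas' lemma, there are multipliers $\sigma_t,\mu_{IJ}\ge0$, of which $O(m^2)$ are nonzero, such that

$$\zeta:=\min_{x\in X}\Big(\sum_t\sigma_t\pi_tx+\sum_{I,J}\mu_{IJ}x(I,J)\Big)>\sum_t\sigma_t(\delta_t-\pi_t'\omega)+\sum_{I,J}\mu_{IJ}\big(\alpha(I)+m\beta(J)\big)$$

for all $\omega\in\Omega$.

Let $\varphi_{IJ}(G)$ be the number of vertices in $I$ with a neighbor in $J$. For a perfect matching, $\varphi_{IJ}(x)=x(I,J)$. We also have $\varphi_{IJ}(G_\omega)\le\alpha(I)+m\beta(J)$. Indeed, this is trivial if $\beta(J)\ge1$, and otherwise only vertices with $\alpha_i=1$ have a neighbor in $J$. Define $F_\nu=1$ if and only if

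$$\sum_t\sigma_t\gamma_t+\sum_{I,J}\mu_{IJ}\varphi_{IJ}(G)\ge\zeta.$$

Both (a) and (b) hold, and $O(m^4)$ gates suffice.

*Internal nodes.* Let $F_1$ and $F_2$ be the functions of the two children, where the first subtree has at most as many leaves as the second. Write the children's inequalities as $\pi x+\pi'\omega\le\delta$ and $-\pi x-\pi'\omega\le-\delta-1$. Let $\Gamma$ be the set of values of $\pi x$ on perfect matchings, and define

$$F_\nu(G,\gamma)=\max_{g\in\Gamma}\min\{F_1(G,\gamma,g),\,F_2(G,\gamma,-g)\}.$$

Property (a) follows by taking $g=\pi x$. Property (b) holds because every integer $g$ satisfies $g+\pi'\omega\le\delta$ or $-g-\pi'\omega\le-\delta-1$.

It remains to compute $F_\nu$. List $\Gamma$ as $g_1>g_2>\cdots$, and let $h$ be the number of indices $i$ with $F_1(G,\gamma,g_i)=1$. These indices form an initial segment, so

$$F_\nu=\min\{h,\,F_2(G,\gamma,-g_{\max\{h,1\}})\}.$$

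Both $h$ and $-g_{\max\{h,1\}}$ enter this expression monotonically. Since $h\le m!<2^{m^2}$, we can find $h$ by binary search in $m^2$ rounds.

Suppose a gate holds $h'$, which is $h$ rounded down to a multiple of $2^{b}$. The next bit is zero if $h'+2^{b-1}>|\Gamma|$. Otherwise it equals $F_1(G,\gamma,g_{h'+2^{b-1}})$. Take a copy of the circuit for $F_1$, whose last input is $g_i$ with $i=\min\{|\Gamma|,h'+2^{b-1}\}$. Replace the value $y$ of each input and gate by $Dh'+y$, where $D$ exceeds twice every possible $|y|$. These numbers order the pairs $(h',y)$ lexicographically.

Each modified input is then a nondecreasing function of $h'$ and of at most one original input. Each modified gate is a nondecreasing function of its modified predecessors. The updated value of $h'$ is a nondecreasing function of the modified output.

Let $s_1$ and $s_2$ be the circuit sizes of $F_1$ and $F_2$. The first circuit reads at most $2s_1$ inputs, so a round takes at most $3s_1+1$ gates. Hence $F_\nu$ needs at most $m^2(3s_1+1)+s_2+3\le7m^2s_1+s_2$ gates. For $T_1\le T_2$, convexity gives $7m^2T_1^\rho+T_2^\rho\le(T_1+T_2)^\rho$. The size bound follows by induction. □

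We use the following form of the spread lemma of Alweiss et al. (2021) and Rao (2020).

**Lemma 10** (Bell et al. 2021, Theorem 3). *There is a constant $B\ge1$ with the following property. Let $s\ge2$, $0<\eta,\epsilon\le1/2$, and $R\ge B\eta^{-1}\log(s/\epsilon)$. Consider a family of at least $R^s$ sets of size $s$, in which each nonempty set $Y$ is contained in at most $R^{s-|Y|}$ members. If each element is selected independently with probability $\eta$, then with probability above $1-\epsilon$ the selection contains a member.*

The statement also holds for $s=1$, because $(1-\eta)^R<\epsilon$. The next proof follows Cavalar et al. (2025), including their random labeling. We use random covers as negative inputs, and real-valued approximators.

**Lemma 11.** *There is a constant $c>0$ such that, for large $m$ and $m^{2/3}\le k\le m$, every $k$-separating monotone real circuit has size at least $2^\ell$, where $\ell=\lfloor c\,(k^2/(m\log^2m))^{1/3}\rfloor$.*

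*Proof.* Let $\Pi$ be a uniformly random perfect matching. Let $W$ contain each vertex independently with probability $\eta=k/(4m)$, and let $Z$ be the graph of all edges meeting $W$. By Markov's inequality, $|W|\le k$ with probability at least $1/2$. Set

$$\epsilon=m^{-6\ell},\qquad R=B\eta^{-1}\log(4\ell/\epsilon),\qquad\kappa=2e\ell R^2.$$

Then $\kappa=O(\ell^3m^2k^{-2}\log^2m)$, and we choose $c$ so that $e\kappa/m\le1/4$.

Let $\mathcal M_r$ be the set of matchings with at most $r$ edges. For $f:\mathcal M_r\to\mathbb R$ and a graph $G$, write $f[G]=\max\{f(M):M\in\mathcal M_r,\ M\subseteq G\}$. Call $f:\mathcal M_{2\ell}\to\mathbb R$ *closed* if, for all $M\in\mathcal M_{2\ell}$ and all $t$,

$$\Pr[\exists M'\in\mathcal M_{2\ell}: f(M')\ge t,\ M'\setminus M\subseteq Z]>1-\epsilon\quad\Longrightarrow\quad f(M)\ge t.\tag{5}$$

Call a nonempty matching $M$ *critical* if $f(M)>f(M')$ for all $M'\subsetneq M$.

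*Step 1: a closed function has at most $\kappa^r$ critical matchings with $r$ edges.* Suppose it has more, for some $1\le r\le2\ell$. Label the vertices independently and uniformly from $[r]$. Call an $r$-edge matching aligned if both ends of each edge have the same label and different edges have different labels. This has probability $r!/r^{2r}\ge(er)^{-r}$. Hence some labeling aligns more than $R^{2r}$ critical matchings. Aligned matchings are determined by their vertex sets.

Choose an inclusion-maximal set $Y$, possibly empty, that is contained in more than $R^{2r-|Y|}$ of these vertex sets. Let $\mathcal F$ be the corresponding family of matchings. We have $|Y|<2r$. By maximality, Lemma 10 applies to the sets $V(M)\setminus Y$ with $M\in\mathcal F$. So with probability above $1-\epsilon$, one of them is contained in $W$.

Let $M_0$ consist of the edges that have both ends in $Y$ with equal labels. Every $M\in\mathcal F$ properly contains $M_0$, and every edge of $M\setminus M_0$ has an end outside $Y$. Thus (5) gives $f(M_0)\ge\min_{M\in\mathcal F}f(M)$. This contradicts the criticality of the minimizer.

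A fixed $r$-edge matching lies in $\Pi$ with probability $(m-r)!/m!\le(e/m)^r$. Consequently, for a closed function and an integer $r_0\ge0$,

$$\Pr[\Pi\text{ contains a critical matching with more than }r_0\text{ edges}]\le\sum_{r>r_0}4^{-r}=\tfrac13\,4^{-r_0}.\tag{6}$$

*Step 2: for every $f$ there is a closed $\bar f\ge f$ with $\Pr[\bar f[Z]>f[Z]]\le m^{-\ell}$.* While (5) is violated, choose a violating pair $(M,t)$ with $t$ as large as possible, and set $f(M)=t$. The largest such $t$ is one of the finitely many values of $f$. The update does not change any set $\{f\ge t'\}$ with $t'>t$. So no later violation has a larger $t$, and each matching is updated at most once.

An update increases $f[Z]$ only if $M\subseteq Z$ and previously $f[Z]<t$. In that case the event in (5) fails, which has probability below $\epsilon$. There are at most $|\mathcal M_{2\ell}|\le m^{5\ell}$ updates, which proves the claim.

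*Step 3: approximating the circuit.* We assign a function on $\mathcal M_\ell$ to every input and gate. The input for an edge receives the indicator that the matching contains this edge. Consider a gate that applies $\psi$ to predecessors with functions $f_1$ and $f_2$. Define $f_0(M)=\psi(f_1[M],f_2[M])$ on $\mathcal M_{2\ell}$. Then

$$f_0[G]\le\psi(f_1[G],f_2[G])$$

for every graph $G$. Equality holds if $G$ is a matching, since the two maximizers then unite to a member of $\mathcal M_{2\ell}$. The gate receives the restriction $f$ of $\bar f_0$ to $\mathcal M_\ell$.

By Step 2, $f[Z]\le\psi(f_1[Z],f_2[Z])$ except with probability $m^{-\ell}$. If $f[\Pi]<\psi(f_1[\Pi],f_2[\Pi])$, then an inclusion-minimal maximizer of $\bar f_0$ within $\Pi$ is critical and has more than $\ell$ edges. By (6), this has probability at most $4^{-\ell}/3$.

Suppose the circuit has fewer than $2^\ell$ gates, and let $f$ belong to the output. By monotonicity and a union bound, $f[Z]$ is at most the output on $Z$ with probability above $1/2$. So some outcome with $|W|\le k$ has $f[Z]\le0$, and therefore $f(\emptyset)\le0$.

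Similarly, $f[\Pi]\ge1$ with probability at least $5/6$. Whenever this happens, an inclusion-minimal maximizer is nonempty and hence critical. This contradicts (6) with $r_0=0$. □

**Proposition 1.** *There is a constant $m_0$ such that, for $m\ge m_0$ and $m^{2/3}\le k\le m$, every tree with $z(K_m,\mathcal T)>k$ has at least $\tau(m,k)$ leaves.*

*Proof.* Let $T$ be the number of leaves. Lemmas 9 and 11 give $\rho\log T\ge\ell-O(\log m)$, with $\rho=O(\log m)$. Since $(k^2/m)^{1/3}\ge m^{1/9}$, we obtain

$$\log T=\Omega\big((k^2/m)^{1/3}/\log^{5/3}m\big).$$

For large $m$, this exceeds $\log\tau(m,k)$. □

## B Proof of Proposition 6

The instances in this appendix and the next have a set of *allowed* arcs, each of cost $0$ or $1$. All other arcs cost $\Lambda=m(3nQ)^{3n}$.

To prove an LP bound of at least $m$, it suffices to consider solutions on allowed arcs. To see this, restrict the prior demands to $0$ and $Q-q(r)$, which loses nothing by convexity. The LP then has at most $3n$ rows, with integer entries of absolute value at most $Q$. By Cramer's rule, every nonzero variable of a basic solution is at least $(3nQ)^{-3n}$. So a basic solution that uses an arc of cost $\Lambda$ costs at least $m$. The same argument applies to set partitioning with at most $n$ subset-row inequalities.

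*Proof of Proposition 6.* All demands are one, and $Q=2H+1$. Besides $a_i$, $b_i$ and $v_j$, the instance contains the following for each $j$:

- two customers $s_j$ and $s_j'$;
- a *long tail* $L_j$, which is a directed path of $2H-1$ customers;
- a *short tail* $S_j$, which is a directed path of $H-1$ customers.

We allow the front arcs, the arcs $(0,s_j)$ and $(s_j,s_j')$, the arcs within the tails, and the arc from the end of each tail to $n+1$. We also allow arcs from both $v_j$ and $s_j'$ to the first customers of $L_j$ and $S_j$. The arcs $(a_i,n+1)$ and the arcs from $v_j$ to $S_j$ cost $1$. The other allowed arcs cost $0$.

The routes $(0,a_i,n+1)$, $(0,b_i,v_i,L_i,n+1)$ and $(0,s_i,s_i',S_i,n+1)$, for $i\in[m]$, form a solution of cost $m$.

*The case where $p$ does not divide $H$.* Note that $p\ge2$. Consider a solution of (1) and (2) on allowed arcs. These arcs form an acyclic graph. By (1), the solution decomposes into weighted chains of steps, each of which forms a path from $0$ to $n+1$. The *junctions* of a chain are the customers at which two of its steps meet. They are exactly the customers whose number of arcs to $n+1$ on the path is divisible by $p$.

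Call a chain long if it contains a long tail. We claim that no customer is a junction of both a long chain and another chain. A customer in a tail lies on chains of only one kind. For any other customer, the distances to $n+1$ through a long and through a short tail differ by $H$, so they are not both divisible by $p$. Finally, the route $(0,a_i,n+1)$ has no junction. This proves the claim.

Consider a chain $r_1,\dots,r_t$ with path $R$. Per unit of weight, its contribution to the left side minus the right side of (2), summed over its junctions, telescopes to

$$d_{r_t}+q(r_t)-d_{r_1}-q(R)\le Q-q(R).$$

Now sum (2) over all junctions of long chains. By the claim, only long chains contribute. Hence the weighted sum of $Q-q(R)$ over long chains is nonnegative. A long chain has demand $Q+1$ if it contains some $a_i$, and demand $Q$ otherwise. So no long chain of positive weight contains any $a_i$.

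Every chain containing $a_i$ therefore uses $(a_i,n+1)$ or an arc from some $v_j$ to $S_j$, and costs at least one. No chain contains two customers $a_i$. Thus $z_p\ge m$, and so $z_p=\mathrm{OPT}=m$. Since such a $p$ exists, $\mathrm{OPT}=m$ is established for the next case as well.

*The case where $p$ divides $H$.* Extend (4) as follows. Put flow $1-\beta_j$ on the arcs from $v_j$ to $L_j$ and from $s_j'$ to $S_j$. Put flow $\beta_j$ on the arcs from $v_j$ to $S_j$ and from $s_j'$ to $L_j$. Put flow one on the remaining allowed arcs outside the front. The cost is $|\omega|$.

Decompose this flow into paths, extending the prefixes of Lemma 3. Paths through $s_j$ have demand at most $Q$. The part of a path that starts at $v_j$ has $H$ or $2H$ arcs, and demand at most $2H$. The paths through $v_j$ have mean demand

$$2+y_j+(2H-1)-H\beta_j\le Q,$$

because $y_j\le m\beta_j\le H\beta_j$. Lemma 4 gives $\Phi(K_m)\subseteq P_p$. The point of cost one in $K_m$ shows that $z_p\le1$, and Lemma 2 gives the bound on the number of leaves. □

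## C Proof of Proposition 8

*Proof.* Let $h\in\{m,m+1\}$ be odd, let $D=(h+2)^2$, and let $Q=2D-1$. We attach a copy of the following gadget to each $v_j$, and suppress the index $j$.

The gadget has *line customers* $u_0=v_j,u_1,\dots,u_h$ and $u_0',\dots,u_h'$. It has *tokens* $f_t$ and $g_t$ for $t\in[h]$, and one further customer $w$. Besides the front arcs, we allow:

- the *straight* connections $u_{t-1}\to f_t\to u_t$ and $u'_{t-1}\to u'_t$, for $t\in[h]$;
- the *crossing* connections $u_{t-1}\to g_t\to u'_t$ and $u'_{t-1}\to u_t$, for $t\in[h]$;
- the arcs $(0,u_0')$, $(u_h,n+1)$ and $(u_h',n+1)$;
- the arcs of the routes $R_f=(0,w,f_1,\dots,f_h,n+1)$ and $R_g=(0,w,g_1,\dots,g_h,n+1)$.

The customers $a_i$ and $u_h$ have demand $D$. Tokens have demand $1$, and $w$ has demand $Q-h$. All remaining customers have demand $h+1$. The arcs $(a_i,n+1)$ and $(w,f_1)$ cost $1$, and the other allowed arcs cost $0$. In total, $n=m(4h+5)$.

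Consider a path along straight and crossing connections, entering the gadget from a prefix or at $u_0'$. It is infeasible if it contains both some $a_i$ and $u_h$. Otherwise its demand is at most $D+(h+2)(h+1)+h<Q$, so it is feasible. A solution of cost $m$ is obtained by serving each $a_i$ alone, going straight everywhere, and using $R_g$.

*Subset-row inequalities.* In every gadget, add the inequalities for the triples $\{w,f_1,g_t\}$ with $2\le t\le h$. Consider a solution of the resulting LP on allowed arcs.

A route through $w$ has no room for a line customer, so it is $R_f$ or $R_g$. These two routes have total weight one, and each visits two customers of every chosen triple. Hence no route of positive weight contains both $f_1$ and some $g_t$ with $t\ge2$.

All other routes in the gadget enter at $u_0$ or $u_0'$, so they have total weight two. Each visits at most one of $u_t$ and $u_t'$. Since both customers must be covered, each route of positive weight visits exactly one of them, for every $t$. These routes therefore follow straight and crossing connections only.

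Such a route that contains some $a_i$ enters at $u_0$ and must end at $u_h'$. So it uses some $g_t$. Its first token cannot be $f_1$, and must therefore be $g_1$. Hence the routes through $v_j$ that contain some $a_i$ have total weight at most $1-\lambda_{R_g}=\lambda_{R_f}$.

Summing over the gadgets, the routes $(0,a_i,n+1)$ and $R_f$ have total weight at least $m$. Each of them costs one. So the LP bound and OPT both equal $m$.

*Trees.* Extend (4) by putting flow $1-\beta_j$ on the straight connections and on $R_g$, and flow $\beta_j$ on the crossing connections and on $R_f$. Put flow one on $(0,u_0')$, $(u_h,n+1)$ and $(u_h',n+1)$. The cost is $|\omega|$.

We claim that the flow on the connections has a path decomposition in which the paths from $u_0$ to $u_h'$ have weight $\min\{1,h\beta_j\}$.

- For $\beta_j=0$, both paths go straight.
- For $\beta_j=1$, both paths always cross. The path from $u_0$ ends at $u_h'$ because $h$ is odd.
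- For $\beta_j=1/h$, take for each $t$ the two paths that cross only at stage $t$, each with weight $1/h$. All paths from $u_0$ end at $u_h'$.

Convex combinations of these decompositions give the claim for all $\beta_j\in[0,1]$.

By Lemma 3, $y_j\le\min\{1,h\beta_j\}$. We can thus attach all loaded prefixes to paths ending at $u_h'$, and attach the unloaded prefixes to the remaining paths from $u_0$. Every resulting path is a feasible route, and every customer is visited with weight one. Hence $\Phi(K_m)\subseteq P_{SP}$, and Lemma 2 completes the proof. □
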